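# Diffusion Quasi-Monte Carlo with Exact Scores: Sharp Rates and a Logarithmic Step Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion quasi-Monte Carlo sends $N$ scrambled net points through $K$ Euler steps of a probability flow ODE and corrects the output with importance weights. The existing $O(N^{-1+\varepsilon})$ bound on its root-mean-square error (RMSE) assumes a vector field with bounded derivatives. We ask what happens when the score is exact, in which case this assumption can fail. For every Gaussian smoothing of a sub-Gaussian law on $\mathbb R^d$, we prove an RMSE of $O(N^{-1/2-1/(2d)})$, uniformly in large $K$. The bound improves to $N^{-1+o(1)}$ when $K\to\infty$ and $K=o(\log N)$. Both the exponent and the threshold are sharp. For a family of two-component Gaussian mixtures we compute the error exponent exactly, and it strictly worsens as $K/\log N$ grows. In one planar example, the exact flow estimates a linear function with RMSE $N^{-6/7+o(1)}$. A polynomial loss occurs on an open set of Gaussian mixtures.

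## 1 Introduction

Many problems in statistics and scientific computing reduce to an integral
$$\mu=\int_{\mathbb R^d}f(x)\,\pi(x)\,dx$$
against a probability density $\pi$. Monte Carlo has RMSE of order $N^{-1/2}$. Randomized quasi-Monte Carlo (RQMC) can reach $N^{-1+\varepsilon}$ if a transport map turns the problem into an integral on the cube that satisfies the boundary growth condition of Owen (2006).

Several such maps have been studied. Klebanov and Sullivan (2023) transport QMC points to mixtures along an ODE. They observe that the map can be nearly discontinuous and leave its regularity analysis open. S. Liu (2024) designs normalizing flows that satisfy the growth condition. Zeng and Chen (2026) treat Euler-discretized flow matching with importance sampling, and Chen and Yu (2026) treat the diffusion probability flow. These last two analyses require the learned field and its derivatives to be bounded, and both leave the dependence on the step count open.

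The field that training aims for need not have bounded derivatives. It does for Gaussian mixtures with a common covariance, such as the test mixture of Chen and Yu. However, Vacher, Chehab and Korba (2025) point out that two crossing Gaussians already have a non-Lipschitz score. This leads to our question: *does a perfectly trained diffusion model keep the RQMC rate, and does it help to solve its ODE more accurately?*

In general the answer to both parts is no. Consider
$$\pi=\tfrac12\mathcal N(0,\operatorname{diag}(9,1))+\tfrac12\mathcal N(0,\operatorname{diag}(1,9)),\qquad f(x)=x_1+x_2. \tag{1}$$
The exact flow samples $\pi$ perfectly and has RMSE $N^{-6/7+o(1)}$. With about $\sqrt{\log N}$ Euler steps and importance weights, the RMSE is at most $N^{-1+o(1)}$.

The cause is a thin layer between the two components, across which the exact flow stretches seeds $z$ by $e^{c|z|^2}$. A solver with $K$ steps stretches them by at most a constant times $(1+C|z|^2/K)^K$. Such layers in mixture scores are studied by Sarkar (2026). Our worst-case exponent $1/2+1/(2d)$ is familiar from discontinuous integrands (He and Wang 2015; Y. Liu 2024). Here it arises although the target, the integrand and the transport are all smooth.

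**Contributions.**

1. We prove upper and lower variance bounds for transports that may violate the boundary growth condition (Theorem 4.6).
2. For exact scores, we prove the rate $N^{-1/2-1/(2d)}$ uniformly in the step count, and the rate $N^{-1+o(1)}$ for $1\ll K\ll\log N$ (Theorem 5.5). This covers all finite mixtures of nondegenerate Gaussians.
3. For crossing Gaussians, we find the exact exponent at every limit of $K/\log N$ (Theorem 6.2). It shows that both statements in item 2 are sharp.
4. We show that the exact flow loses a power of $N$ on an open set of mixtures (Theorem 6.5).

**Organization.** Sections 2 and 3 give the background and the estimator. Section 4 treats general transports, and Section 5 applies the results to diffusion. Section 6 studies Gaussian mixtures, and Section 7 concludes. Two trajectory analyses are deferred to the appendices.

## 2 Background

Fix $d\ge2$. We write $\varphi$ and $\varphi_1$ for the standard Gaussian densities on $\mathbb R^d$ and $\mathbb R$, and apply the Gaussian CDF $\Phi$ componentwise. Put $\langle z\rangle=1+|z|$ and $\partial^v=\prod_{j\in v}\partial_j$ for $v\subseteq1{:}d$. Positive constants $c,C$ may change from line to line but never depend on $N$, $K$ or $z$. The letter $P$ denotes a quantity of the form $C\langle z\rangle^C$.

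### 2.1 Scrambled nets

We use arbitrary $(t,m,d)$-nets in base 2, with $t$ fixed and $N=2^m\ge4$, under nested uniform scrambling. Sobol' points are an example. Let $\widehat I(H)$ be the average of $H\in L^2((0,1)^d)$ over the scrambled points.

For $v\neq\emptyset$ and $l\in\mathbb N_0^v$, consider dyadic boxes $I=\prod_{j\in v}I_j$ with $|I_j|=2^{-l_j}$, and their $\pm1$-valued product Haar functions $\psi_I$. Let $\sigma^2_{v,l}=\sum_I|I|^{-1}(\int H\psi_I)^2$. Owen (1997, 1998) proved the following; see also Pan and Owen (2021):
$$\operatorname{Var}\widehat I(H)=\frac1N\sum_{v,l}\Gamma_{v,l}\,\sigma_{v,l}^2,\qquad \Gamma_{v,l}=\frac1N\sum_{i,i'=1}^N\prod_{j\in v}\epsilon_{ii'j}. \tag{2}$$
Here $\epsilon_{ii'j}$ is $1$, $-1$ or $0$ according as the $j$th coordinates of points $i,i'$ share more than, exactly, or fewer than $l_j$ leading digits. Moreover $0\le\Gamma_{v,l}\le2^t3^d$, and $\Gamma_{v,l}=0$ if $|v|+|l|\le m-t$.

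For smooth $H$, integration by parts gives
$$\int H\psi_I=\pm\int\partial^vH(u)\prod_{j\in v}\operatorname{dist}(u_j,\mathbb R\setminus I_j)\,du. \tag{3}$$
Hence $\sigma_{v,l}^2\le4^{-|l|}\|\partial^vH\|_2^2$, and (2) yields the standard bounds
$$\operatorname{Var}\widehat I(H)\le\frac CN\|H\|_2^2,\qquad \operatorname{Var}\widehat I(H)\le\frac{C(\log N)^{d-1}}{N^3}\sum_{v\ne\emptyset}\|\partial^vH\|_2^2. \tag{4}$$

### 2.2 The probability flow ODE

Time $s\in[0,1]$ runs from noise to data. Fix smooth functions $\alpha,\gamma$ on $[0,1]$ with $\alpha(0)=\gamma(1)=0$, $\alpha(1)=\gamma(0)=1$, and $\alpha'>0>\gamma'$ on $(0,1)$. The cosine and straight-line schedules are examples.

For independent $X\sim\pi$ and $Z\sim\varphi$, let $p_s$ be the density of $X_s=\alpha X+\gamma Z$. The exact probability flow field (Song et al. 2021) is
$$\mathbf v(x,s)=\mathbb E[\alpha'X+\gamma'Z\mid X_s=x]=\frac{\alpha'}{\alpha}x+\Big(\frac{\alpha'}{\alpha}\gamma^2-\gamma\gamma'\Big)\nabla\log p_s(x),$$
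where the second expression holds for $s>0$. Its flow carries $p_0=\varphi$ to $p_1=\pi$.

## 3 The exact-score estimator

Let $h=1/K$ and $s_k=kh$. The Euler map is $T_K(z)=x_K$, where
$$x_0=z,\qquad x_{k+1}=x_k+h\,\mathbf v(x_k,s_k).$$
We write $T_\infty$ for the exact flow map.

For an orientation-preserving diffeomorphism $T$ of $\mathbb R^d$, set
$$D=\det\nabla T,\qquad W=\frac{(\pi\circ T)\,D}{\varphi},\qquad g=(f\circ T)\,W,\qquad \widehat\mu(f)=\widehat I(g\circ\Phi^{-1}).$$
With $T=T_K$, this is the estimator of Chen and Yu (2026). It is unbiased, so its squared RMSE equals its variance. For $T=T_\infty$ we have $W\equiv1$.

We state lower bounds in terms of low-order moments:
$$\mathcal V_N=\max\{\operatorname{Var}\widehat\mu(f): f\text{ a monomial of degree at most }d\}.$$

## 4 Variance analysis for general transport maps

### 4.1 Assumptions

**Assumption 4.1 (Integrand).** The function $f$ is $C^{d+1}$, and its derivatives of orders $0,\dots,d+1$ grow at most polynomially.

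**Assumption 4.2 (Transport).** The map $T$ is smooth, all singular values of $\nabla T$ are at least $c$, and
$$|T|\le C\langle z\rangle,\qquad D\le e^{C\langle z\rangle^2},\qquad W\le Ce^{|z|^2/16},$$
$$|\nabla^jT|+|\nabla^j\log D|+|\nabla^j\log W|\le PD^j\qquad(1\le j\le d+1).$$

Thus derivatives may be very large, but only where the map expands volume. Both assumptions are in force throughout this section.

Let $B_N=\{|z|^2\le8\log N\}$. The chain rule and a change of variables give
$$|\nabla^jg|\le PWD^j\quad(0\le j\le d+1),\qquad \int_{B_N}D\,dz\le C(\log N)^{d/2}. \tag{5}$$
Since $|\nabla(1/D)|\le P$ and $D\ge c$, there is also a $P$ such that
$$D,\ W,\ \varphi\ \text{ vary by bounded factors on the ball of radius }1/(PD(z))\text{ about }z. \tag{6}$$

Near $z$, the seeds have spacing about $(N\varphi)^{-1/d}$, while the map varies on scales down to about $1/D$. We compare the two through
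$$\Xi=\frac{D^d}{N\varphi},\qquad G=W^2D^{d-1}\min(\Xi,\Xi^{-1}),$$
$$\mathcal I(E)=\frac1N\int_EW^2\min(1,\Xi^2)\,\varphi\,dz=\frac1{N^2}\int_EG\,D\,dz.$$

### 4.2 Upper and lower bounds

**Proposition 4.3 (Upper bound).** $\operatorname{Var}\widehat\mu(f)\le C(\log N)^C\,\mathcal I(B_N)+CN^{-3}$.

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Put $g_1=g\,\chi(\log\Xi)$, $g_2=g-g_1$ and $H_i=g_i\circ\Phi^{-1}$.

The function $g_1$ is supported in the compact set $\{\Xi\le1\}$ and obeys the derivative bounds in (5). Since $\varphi_1\le1$, we get $|\partial^vH_1|\circ\Phi\le PWD^d/\varphi$. The second bound in (4) gives
$$\operatorname{Var}\widehat I(H_1)\le\frac{(\log N)^{d-1}}{N}\int_{\Xi\le1}PW^2\,\Xi^2\varphi.$$
The first bound gives $\operatorname{Var}\widehat I(H_2)\le N^{-1}\int_{\Xi\ge1/e}PW^2\varphi$.

On $B_N$ we have $P\le C(\log N)^C$. Outside $B_N$, the bound $W^2\varphi\le Ce^{-3|z|^2/8}$ makes the total contribution $O(N^{-3})$. ∎

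When $t>0$, gain coefficients can vanish even at fine levels. The next lemma avoids those levels.

**Lemma 4.4.** If $l\in\mathbb N_0^d$ and $|l|\ge m$, then $\Gamma_{1:d,\,l+i\mathbf 1}\ge\frac12$ for some $0\le i<2^{t+1}$.

*Proof.* Let $n_i$ count ordered pairs of distinct indices whose points share a box of level $l+i\mathbf 1$. Each such box holds at most $2^t$ points, so $n_0\le2^tN$. A pair contributes negatively in (2) only if it is counted in $n_i$ but not in $n_{i+1}$. Thus $\Gamma_{1:d,\,l+i\mathbf1}\ge1-(n_i-n_{i+1})/N$. Average over $i$. ∎

**Proposition 4.5 (Lower bound).** Let $E\subseteq B_N$ and $0<\eta\le1$. If $|\partial^{1:d}g|\ge\eta WD^d$ on $E$, then
$$\operatorname{Var}\widehat\mu(f)\ge c(\eta/\log N)^C\,\mathcal I(E).$$

*Proof.* Split $E$ into $O((\log N)^{d+1})$ classes according to the dyadic sizes of $D$ and of each $\varphi_1(z_j)$. It suffices to treat one class, so assume $L\le D<2L$ and $\bar\varphi_j\le\varphi_1(z_j)<2\bar\varphi_j$ on $E$. For a small $c_1$ and a large $C_1$, put
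$$\delta=\min\Big\{\frac{c_1\eta}{L(\log N)^{C_1}},\ \Big(N\prod_j\bar\varphi_j\Big)^{-1/d}\Big\}.$$
Lemma 4.4 provides a level $l$ with $c\delta\bar\varphi_j\le2^{-l_j}\le\delta\bar\varphi_j$ and $\Gamma_{1:d,l}\ge\frac12$.

Let $I$ be a box of this level that contains $\Phi(z)$ for some $z\in E$. Then $\Phi^{-1}(I)\subseteq z+[-2\delta,2\delta]^d$. By (5) and (6), $\partial^{1:d}g$ varies by at most $\frac12\eta W(z)L^d$ on this cube. So for $H=g\circ\Phi^{-1}$, the derivative $\partial^{1:d}H$ has constant sign on $I$ and modulus at least $c\eta W(z)L^d/\prod_j\bar\varphi_j$. By (3),
$$|I|^{-1}\Big(\int H\psi_I\Big)^2\ge c\eta^2(\delta L)^{2d}|I|\,W(z)^2\ge c\eta^2(\delta L)^{2d}\int_{\Phi^{-1}(I)}W^2\varphi.$$
On $E$ we have $(\delta L)^{2d}\ge c(\eta/\log N)^C\min(1,\Xi^2)$. Sum over these boxes and apply (2). ∎

### 4.3 Main variance theorem

**Theorem 4.6.** For every $f$ satisfying Assumption 4.1,
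$$\operatorname{Var}\widehat\mu(f)\le C(\log N)^CN^{-2}\sup_{B_N}G+CN^{-3}.$$
If $0<\eta\le1$ and $|\partial_jT|\ge\eta D$ on $E\subseteq B_N$ for all $j$, then $\mathcal V_N\ge c(\eta/\log N)^C\mathcal I(E)$.

*Proof.* The upper bound follows from Proposition 4.3 and (5).

Fix $z\in E$, and choose a unit vector $n$ with $|n\cdot\partial_jT(z)|\ge c|\partial_jT(z)|$ for all $j$. A uniformly random $n$ has this property with positive probability when $c=c(d)$ is small. For the polynomial $f(x)=(n\cdot(x-T(z)))^d$,
$$\partial^{1:d}g(z)=d!\,W(z)\prod_jn\cdot\partial_jT(z).$$
Its coefficients are at most $P$. By linearity, some monomial of degree at most $d$ satisfies $|\partial^{1:d}g(z)|\ge\eta^dWD^d/P$. Partition $E$ according to this monomial, and apply Proposition 4.5 to the part with the largest $\mathcal I$. ∎

## 5 Verification for the diffusion transport

### 5.1 Setup and bounds on the vector field

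**Assumption 5.1 (Target).** We have $\pi=\nu*\mathcal N(0,\sigma_0^2I)$, where $\sigma_0>0$ and $\int e^{c|y|^2}d\nu<\infty$ for some $c>0$.

This includes finite mixtures of nondegenerate Gaussians, and early-stopped diffusions of arbitrary sub-Gaussian data.

Put $\omega=(\alpha^2\sigma_0^2+\gamma^2)^{1/2}$, $r=\alpha/\omega$ and $w=x/\omega$. Then $\omega$ is smooth and positive, $r'\ge0$, and $X_s/\omega$ has the law of $rY+Z$ with $Y\sim\nu$. Therefore
$$\log p_s(x)=\text{const}-d\log\omega-\tfrac12|w|^2+F(rw,r^2),\qquad F(\vartheta,\tau)=\log\int e^{\vartheta\cdot y-\tau|y|^2/2}d\nu. \tag{7}$$
The function $F$ is jointly convex. Its gradient at $(rw,r^2)$ is $(M,-S/2)$, where $M=\mathbb E[Y\mid X_s=x]$ and $S=\mathbb E[|Y|^2\mid X_s=x]$.

Gaussian conditioning gives the usual covariance representation (see, for example, Mikulincer and Shenfeld 2022):
$$\mathbf v=\frac{\omega'}\omega x+\omega r'M,\qquad \nabla\mathbf v=\frac{\omega'}\omega I+rr'\operatorname{Cov}(Y\mid X_s=x)\succeq-CI. \tag{8}$$

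**Lemma 5.2.** For each $j\ge0$, uniformly in $s$,
$$\mathbb E[|Y|^j\mid X_s=x]\le C_j\langle x\rangle^j,\qquad |\nabla^j\mathbf v|\le C_j\langle x\rangle^{j+1}.$$
The derivatives of $\log\pi$ grow at most polynomially.

*Proof.* The posterior density relative to $\nu$ is $e^{-|w-ry|^2/2}/\int e^{-|w-ry'|^2/2}d\nu(y')\le e^{C\langle x\rangle^2}$. So the posterior probability of $|Y|>u$ is at most $e^{C\langle x\rangle^2-cu^2}$, which gives the moment bounds. The $\vartheta$-derivatives of $F$ are posterior cumulants, so the other claims follow from (7) and (8). ∎

In particular $\langle x_k\rangle\le C\langle z\rangle$. Put $A_k=I+h\nabla\mathbf v(x_k,s_k)$, so that $A_k\succeq(1-Ch)I$. From now on $K\ge K_0$, a sufficiently large constant. Each Euler step is then the gradient of a smooth strongly convex function, so $T_K$ is a diffeomorphism.

### 5.2 Weight growth

We follow the density ratio step by step, as is done in analyses of deterministic samplers (Li et al. 2023). Convexity of $F$ makes the errors telescope.

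**Lemma 5.3.** For finite $K$,
$$\log\frac{\pi(T_K(z))}{\varphi(z)}\le\frac{C\langle z\rangle^2}K-\sum_{k<K}\operatorname{tr}(A_k-I).$$

*Proof.* Let $R=\langle z\rangle$. Subscripts denote evaluation at $(x_k,s_k)$, and $\Delta$ denotes the increment from $k$ to $k+1$. We have $|w_k|,|M_k|\le CR$ and $S_k\le CR^2$. By (8),
$$\Delta w=hr_k'M_k+O(h^2R),\qquad \Delta(rw)=hr_k'(w_k+r_kM_k)+O(h^2R),$$
$$\operatorname{tr}(A_k-I)=hd\,\omega_k'/\omega_k+hr_kr_k'(S_k-|M_k|^2).$$
Convexity gives $\Delta F\le M_{k+1}\cdot\Delta(rw)-\frac12S_{k+1}\Delta(r^2)$. Substituting into (7),
$$\Delta\log p+\operatorname{tr}(A_k-I)\le hr_k'\big[w_k\cdot\Delta M+r_kM_k\cdot\Delta M-r_k\Delta S\big]+Ch^2R^2.$$
Use $M_k\cdot\Delta M\le\frac12\Delta|M|^2$ and sum by parts. The coefficients $r_k'w_k$ are $O(R)$ with increments $O(hR)$. The coefficients $r_kr_k'$ are $O(1)$ with increments $O(h)$. The sum is therefore at most $ChR^2$. ∎

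### 5.3 Derivative growth

**Lemma 5.4.** The maps $T_K$ satisfy Assumption 4.2 uniformly in $K_0\le K\le\infty$.

*Proof.* First let $K<\infty$. The singular values of $\nabla T_K$ are at least $(1-Ch)^K\ge c$. Since $\log\det A_k\le\operatorname{tr}(A_k-I)$, Lemmas 5.2 and 5.3 give $D\le e^{C\langle z\rangle^2}$ and $W\le e^{C\langle z\rangle^2/K}$.

All eigenvalues of $A_k$ are at least $1-Ch$, so $\|A_k\|\le(1+Ch)\det A_k$. With $D_k=\prod_{i<k}\det A_i$, it follows that
$$\|A_{k-1}\cdots A_i\|\le CD_k/D_i,\qquad c\le D_i\le CD_k\qquad(i\le k).$$
This proves $|\nabla^jx_k|\le PD_k^j$ for $j=1$.

For $j\ge2$, the chain rule and induction on $j$ give $\nabla^jx_{k+1}=A_k\nabla^jx_k+O(hPD_k^j)$. Hence
$$|\nabla^jx_k|\le\sum_{i<k}hP\,\frac{D_k}{D_{i+1}}D_i^j\le PD_k^j.$$

The derivatives of $x\mapsto\log\det(I+h\nabla\mathbf v(x,s))$ are $h$ times polynomially bounded functions. Composing with $x_k$ and summing gives $|\nabla^j\log D|\le PD^j$. The bound for $\log W=\log\pi\circ T+\log D-\log\varphi$ follows.

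These estimates hold for every $j$. Thus the Euler maps converge to $T_\infty$ locally uniformly with all derivatives, and the estimates pass to the limit. ∎

### 5.4 The resulting rates

**Theorem 5.5 (Rates for exact scores).** Under Assumptions 4.1 and 5.1:

(a) $\operatorname{RMSE}\le CN^{-1/2-1/(2d)}$ for all $K_0\le K\le\infty$.

(b) There is a $c_d$ depending only on $d$ such that, for $K_0\le K<\infty$,
$$\operatorname{RMSE}\le\frac{C(\log N)^C}{N}\exp\Big(c_dK+\frac{C\log N}K\Big).$$

In particular, the RMSE is at most $N^{-1+o(1)}$ if $K\to\infty$ and $K=o(\log N)$.

*Proof.* (a) We have $G\le W^2D^{d-1}\le Ce^{C|z|^2}$. Since $\min(\Xi,\Xi^{-1})\le\Xi^{-(d-1)/d}$, we also have
$$G\le W^2(N\varphi)^{1-1/d}\le CN^{1-1/d}e^{-|z|^2/8}.$$
A weighted geometric mean of these two bounds gives $G\le CN^{1-1/d-c}$. Apply Theorem 4.6.

(b) Let $\tau$ range over the $dK$ eigenvalues of the matrices $A_k$. By Lemma 5.3,
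$$\log G\le2\log\frac{\pi\circ T}{\varphi}+(d+1)\log D\le\frac{C\langle z\rangle^2}K+\sum_\tau\big[(d+1)\log\tau-2(\tau-1)\big].$$
Each bracket is bounded above in terms of $d$ alone. Apply Theorem 4.6 again. ∎

## 6 Exact rates for Gaussian mixtures

### 6.1 Cross mixtures

Let $a,b$ be orthonormal vectors such that no coordinate of $a$ is zero, and let $\sigma_+>\sigma_->0$. Let $\Sigma_1$ have eigenvalues $\sigma_\pm^2$ on $a\pm b$ and $1$ on their orthogonal complement. Define $\Sigma_2$ by exchanging $\sigma_+$ and $\sigma_-$. The *cross mixture* is $\frac12\mathcal N(0,\Sigma_1)+\frac12\mathcal N(0,\Sigma_2)$. Put
$$V_\pm=\alpha^2\sigma_\pm^2+\gamma^2,\qquad \Lambda(s)=\frac{V_++V_-}{2\sqrt{V_+V_-}}-1,\qquad \lambda=\Lambda(1)=\frac{(\sigma_+-\sigma_-)^2}{2\sigma_+\sigma_-}.$$
Then $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda'>0$ on $(0,1)$.

Write $z=ya+\xi b+z_\perp$ and $\varrho=(y^2+\xi^2)/2$. In the next lemma, $s$ is the time at which a trajectory leaves the layer between the components.

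**Lemma 6.1.** Let $K_0\le K\le\infty$ and $\mathcal E=\langle z\rangle+\langle z\rangle^2/K$.

(a) For every $z$ there is an $s\in[0,1]$ such that
$$\log D=K\int_0^s\log\Big(1+\frac{\varrho\Lambda'}K\Big)+O(\mathcal E),\qquad \log\frac{\pi(T_K(z))}{\varphi(z)}=-\varrho\Lambda(s)+O(\mathcal E). \tag{9}$$
For $K=\infty$ the integral term means $\varrho\Lambda(s)$. If $y=0$, one may take $s=1$.

(b) For every $s\in[0,1]$, $\xi\ge1$ and $z_\perp$, some $y\in[0,1]$ satisfies (9) with that $s$.

(c) If $0\le y\le\xi$, then $\partial_y(a\cdot T_K)\ge cD$, and $|\partial_jT_K|\ge e^{-C\langle z\rangle}D$ for all $j$.

*Proof.* See Appendix A. ∎

### 6.2 The error exponent

For $\kappa\in[0,\infty]$ and $\rho\ge0$, let
$$\ell=\ell_\kappa(\rho,s)=\kappa\int_0^s\log(1+\rho\Lambda'/\kappa),$$
with the limiting values $\ell_0=0$ and $\ell_\infty=\rho\Lambda(s)$. Define
$$\Theta(\kappa)=\max\Big\{(d+1)\ell-2\rho\Lambda(s)-|1-\rho-\rho_\perp-d\ell|\Big\}. \tag{10}$$
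The maximum is over $s\in[0,1]$ and $\rho,\rho_\perp\ge0$, with $\rho_\perp=0$ when $d=2$.

The objective vanishes at $(s,\rho,\rho_\perp)=(0,1,0)$. It is at most $1-\rho-\rho_\perp$, because $\ell\le\rho\Lambda(s)$. So $\Theta\ge0$, and the maximum is attained with $\rho+\rho_\perp\le1$.

**Theorem 6.2 (Exact exponent).** Let $\pi$ be a cross mixture. Suppose that $K\to\infty$ and $K/\log N\to\kappa\in[0,\infty]$, where $K=\infty$ is allowed. Then
$$\mathcal V_N=N^{-2+\Theta(\kappa)+o(1)}.$$
The upper bound holds for $\operatorname{Var}\widehat\mu(f)$ for every $f$ satisfying Assumption 4.1.

*Proof.* On $B_N$ we have $\mathcal E=o(\log N)$. Set $\rho=\varrho/\log N$ and $\rho_\perp=|z_\perp|^2/(2\log N)$. The function $\ell$ is continuous in $(\kappa,\rho,s)$ on the compact set $[0,\infty]\times[0,4]\times[0,1]$. Hence (9) gives, uniformly on $B_N$,
$$D=N^{\ell+o(1)},\qquad W=N^{\ell-\rho\Lambda(s)+o(1)},\qquad N\varphi=N^{1-\rho-\rho_\perp+o(1)}.$$
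Thus $\log_NG$ equals the objective in (10) up to $o(1)$. Theorem 4.6 gives the upper bound.

For the lower bound, fix a maximizer $(s,\rho,\rho_\perp)$. Let $\xi$ range over $\sqrt{2\rho\log N}+[2,3]$. If $d>2$, let $z_\perp$ range over a unit ball whose center has norm $\sqrt{2\rho_\perp\log N}$.

For each choice, Lemma 6.1(b) gives a $y\in[0,1]$ at which $G=N^{\Theta(\kappa)+o(1)}$. By (6), $G$ and $D$ change by bounded factors on $[y,y+1/(PD)]$. Therefore $\int_0^2GD\,dy\ge N^{\Theta(\kappa)-o(1)}$.

Integrating over $\xi$ and $z_\perp$ shows that $E=B_N\cap\{0\le y\le\xi\}$ has $\mathcal I(E)\ge N^{-2+\Theta(\kappa)-o(1)}$. By Lemma 6.1(c), Theorem 4.6 applies to $E$ with $\eta=N^{-o(1)}$. ∎

**Corollary 6.3 (Sharpness).** The function $\Theta$ is strictly increasing, with
$$\Theta(0)=0,\qquad \Theta(\infty)=\frac{(d-1)\lambda}{1+d\lambda}.$$
Consequently, for a cross mixture and $K\to\infty$, we have $\mathcal V_N=N^{-2+o(1)}$ if and only if $K=o(\log N)$. The exponent in Theorem 5.5(a) cannot be improved, even among two-component Gaussian mixtures.

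*Proof.* At $\kappa=0$ the objective is nonpositive.

For $0<\kappa<\infty$, choose $s>0$ with $\Lambda'\le\kappa/2$ on $[0,s]$. Take $\rho_\perp=0$, and choose $\rho\in(0,1)$ with $\rho+d\ell=1$. Since $\log(1+x)\ge3x/4$ on $[0,1/2]$, the objective is at least $\rho\Lambda(s)/4>0$.

Every maximizer therefore has $\ell>0$. At such a point $\ell_\kappa$ is strictly increasing in $\kappa$, and the objective is strictly increasing in $\ell$. This proves strict monotonicity.

At $\kappa=\infty$ we have $\rho\ge\ell/\lambda$, so the objective is at most
$$\min\{(d-1)\ell,\ 1-(1+1/\lambda)\ell\}\le\frac{(d-1)\lambda}{1+d\lambda}.$$
Equality holds at $s=1$, $\rho=1/(1+d\lambda)$ and $\rho_\perp=0$.

The threshold follows by passing to subsequences along which $K/\log N$ converges. Finally, $\Theta(\infty)\to1-1/d$ as $\sigma_+/\sigma_-\to\infty$. ∎

For the exact flow, the full loss already occurs in estimating the mean.

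**Proposition 6.4.** For a cross mixture, $K=\infty$ and $f(x)=a\cdot x$, we have $\operatorname{Var}\widehat\mu(f)=N^{-2+\Theta(\infty)+o(1)}$.

*Proof.* Only the lower bound remains. Put $\rho=1/(1+d\lambda)$ and $L=N^{\lambda\rho}$. Consider the region
$$|y|\le1,\qquad \xi\in\sqrt{2\rho\log N}+[2,3],\qquad |z_\perp|\le1.$$
There $N\varphi=L^{d+o(1)}$, and $D\le L^{1+o(1)}$ by (9). The function $g=a\cdot T_\infty$ depends only on $(y,\xi)$.

Let $\bar g(y)=\int g\,\chi\,d\xi$, where $\chi$ is a fixed smooth bump of mass one, translated into the $\xi$-interval. Then $|\bar g|\le C\sqrt{\log N}$, and $\bar g'(0)\ge L^{1-o(1)}$ by Lemma 6.1. The Landau–Kolmogorov inequality on $[-1,1]$ states that
$$\|\bar g'\|_\infty\le C\big(\|\bar g\|_\infty+\|\bar g\|_\infty^{1-1/d}\|\bar g^{(d)}\|_\infty^{1/d}\big).$$
Thus $|\bar g^{(d)}|\ge L^{d-o(1)}$ at some point. By (5) with $j=d+1$, this persists on an interval of length $L^{-1-o(1)}$.

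Expand $\partial^{1:d}g=\prod_j(a_j\partial_y+b_j\partial_\xi)g$, and integrate by parts once in every term containing $\partial_\xi$. This gives
$$\int\partial^{1:d}g\;\chi\,d\xi=\Big(\prod_ja_j\Big)\bar g^{(d)}+O(L^{d-1+o(1)}).$$
Since $|\partial^{1:d}g|\le L^{d+o(1)}$, there is a set $E$ of volume at least $L^{-1-o(1)}$ on which $|\partial^{1:d}g|\ge L^{d-o(1)}$. By (5), $D=L^{1+o(1)}$ on $E$, and hence $\Xi=N^{o(1)}$. Proposition 4.5 gives a variance of at least $N^{-2}L^{d-1-o(1)}$. ∎

Example (1) is a cross mixture with $a=(1,1)/\sqrt2$ and $\lambda=2/3$. So $\Theta(\infty)=2/7$, and its RMSE is $N^{-6/7+o(1)}$.

### 6.3 Mixtures without symmetry

**Theorem 6.5.** Let $\pi$ be a finite mixture of nondegenerate Gaussians $\mathcal N(m_i,\Sigma_i)$ with positive weights. Suppose that a unit vector $e$ satisfies
$$e^\top\Sigma_1e=e^\top\Sigma_2e>e^\top\Sigma_ie\quad(i\ge3),\qquad n\cdot\Sigma_1e>0>n\cdot\Sigma_2e,$$
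where $n=(\Sigma_1-\Sigma_2)e$ has no zero coordinate. Then for $K=\infty$ there are a $\delta>0$ and a monomial $f$ of degree at most $d$ such that $\operatorname{RMSE}\ge N^{-1+\delta}$ for infinitely many $N$.

*Proof.* See Appendix B. ∎

Cross mixtures satisfy the hypothesis with $e=b$. The hypothesis does not involve the means or the weights. Since $n\ne0$, the implicit function theorem shows that it is open in the covariances.

## 7 Conclusions

With exact scores, diffusion RQMC improves polynomially on Monte Carlo for every target in our class. The nearly $N^{-1}$ rate is guaranteed when the step count grows more slowly than $\log N$. Beyond that threshold, a more accurate sampler can be a strictly worse integrator. A coarse solver leaves the layers between components smoother, and the importance weights remove its bias.

These results are asymptotic in fixed dimension, and we have not determined the sample sizes at which the effect appears in practice. Exact exponents for general mixtures, and sharp rates for learned scores, remain open.

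## Appendix A. Proof of Lemma 6.1

It suffices to treat finite $K$ with uniform constants. The case $K=\infty$ then follows by taking convergent subsequences of $s$ in (a) and of $y$ in (b). Write $R=\langle z\rangle$.

**Step 1: reduction to the plane.** The coordinate $z_\perp$ evolves linearly and is multiplied in total by $1+O(h)$. It contributes $O(\mathcal E)$ to both sides of (9), so we omit it. Put
$$q=\tfrac12(V_-^{-1}+V_+^{-1}),\qquad \beta=\tfrac12(V_-^{-1}-V_+^{-1}),$$
$$\tau=\tfrac14\big(\log(V_+V_-)\big)',\qquad \zeta=\tfrac14\big(\log(V_+/V_-)\big)'.$$
Direct calculation gives $\beta\asymp\alpha^2$, $0\le\zeta\le C\alpha$ and $\Lambda'=2\zeta\beta\sqrt{V_+V_-}$.

The planar density is proportional to $e^{-q(y^2+\xi^2)/2}\cosh u$, where $u=\beta y\xi$. Averaging the two Gaussian velocities with their posterior weights gives
$$\mathbf v=\tau\,(y,\xi)+\zeta\theta\,(\xi,y),\qquad\theta=\tanh u.$$
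By symmetry we may assume $0\le y_0\le\xi_0$. The Euler steps preserve this sector.

**Step 2: the exit time.** Let $e_k=\prod_{i<k}(1+h\tau_i)=(V_+V_-)^{1/4}(s_k)+O(h)$. The increments of $y_k/e_k$ and $\xi_k/e_k$ are $h\zeta_k\theta_k\xi_k/e_{k+1}$ and $h\zeta_k\theta_ky_k/e_{k+1}$, respectively. Both are nonnegative.

Let $k_*$ be the first index with $y_k/e_k\ge1$, or $K$ if there is none. Put $s=hk_*$ and $c_k=h\zeta_k\beta_k\xi_k^2$.

For $k<k_*$ we have $y_k\le C$ and $\xi_k/e_k=\xi_0+O(1)$. Also $c_k\theta_k$ is at most $CR$ times the increment of $y_k/e_k$, and these increments sum to at most $1+ChR$. Thus
$$c_k=h\varrho\Lambda'(s_k)+O(h\mathcal E)\quad(k<k_*),\qquad \sum_{k<k_*}c_k\theta_k=O(\mathcal E). \tag{11}$$
For $k_*\le k<K$ we have $y_k\ge c$, so
$$c_k(1-\theta_k)=h\zeta_k\frac{\xi_k}{y_k}\,u_k(1-\tanh u_k)\le ChR. \tag{12}$$

**Step 3: the determinant.** The planar Jacobian of step $k$ is
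$$A_k=(1+h\tau)I+h\zeta\begin{pmatrix}\beta\xi^2(1-\theta^2)&\theta+u(1-\theta^2)\\ \theta+u(1-\theta^2)&\beta y^2(1-\theta^2)\end{pmatrix}.$$
Since $\beta y^2\le u$ and $u(1-\theta^2)\le\theta$,
$$A_k=\operatorname{diag}\big(1+c_k(1-\theta_k^2),\,1\big)+O(h). \tag{13}$$
Together with (11) and (12), this gives
$$\log D=\sum_{k<k_*}\log\big(1+h\varrho\Lambda'(s_k)\big)+O(\mathcal E).$$
Replacing the sum by the integral in (9) costs $O(hR^2)$.

**Step 4: the density.** Let $Q=q(y^2+\xi^2)-2\beta y\xi$. In the sector, $\log p_s=-Q/2+O(1)$. The time-dependent form $Q$ is conserved by the Gaussian velocity, which is $\mathbf v$ with $\theta$ replaced by $1$. Taylor expansion therefore gives
$$Q_{k+1}-Q_k=h\zeta(1-\theta)\big(2\beta\xi^2+2\beta y^2-4qy\xi\big)+O(h^2R^2).$$
Because $\zeta\le C\sqrt\beta$,
$$\zeta(1-\theta)y\xi\le C\sqrt{y\xi}\,\sqrt u\,(1-\tanh u)\le CR.$$
Hence $Q_{k+1}-Q_k=2c_k(1-\theta_k)+O(h\mathcal E)$. Summing with (11) and (12) gives $Q_K-Q_0=2\varrho\Lambda(s)+O(\mathcal E)$, which completes (9). If $y_0=0$ then $k_*=K$. This proves (a).

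**Step 5: prescribing the exit time.** Given $s$, let $k=\lfloor sK\rfloor$. By continuity, some $y_0\in(0,1]$ has $y_k/e_k=1$. This sequence increases strictly from index $1$ onward, so $|hk_*-s|\le2h$. Changing $s$ by $2h$ changes the main terms of (9) by $O(hR^2)$. This proves (b).

**Step 6: the direction of expansion.** The matrices $A_k$ have nonnegative entries. By (13),
$$\partial y_K/\partial y_0\ge\prod_k(A_k)_{11}\ge cD.$$

Let a dot denote $\partial/\partial\xi_0$. By continuity we may assume $y_0>0$. For $k<k_*$, the inequalities $u(1-\theta^2)\le\theta\le u$ give
$$(A_k)_{11}\,y_k\le y_{k+1},\qquad (A_k)_{12}\le ChR\,y_{k+1}.$$
Together with (13) and $y_k\le C$, these show that $\max(\dot y_k/y_k,\dot\xi_k)$ grows by a factor of at most $1+ChR$ per step. Its initial value is $1$. For $k\ge k_*$, (12) and (13) give $\|A_k\|\le1+ChR$. Hence $|\partial_\xi T_K|\le e^{CR}$.

It follows that $\partial_jT_K=a_j\partial_yT_K+O(e^{CR})$. Since $a_j\neq0$, and $|\partial_jT_K|\ge c$ by Lemma 5.4, we get
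$$cD\le|\partial_yT_K|\le e^{CR}|\partial_jT_K|.$$
This proves (c). ∎

## Appendix B. Proof of Theorem 6.5

**Step 1: coordinates.** In this appendix, use $r=\alpha/\gamma$ as time and put $w=x/\gamma$. The flow becomes $dw/dr=M:=\mathbb E[X\mid rX+Z=w]$, with $w(0)=z$.

Let $p_i$ be the density of $\mathcal N(rm_i,I+r^2\Sigma_i)$ multiplied by the $i$th mixture weight, and let $\theta_i=p_i/\sum_jp_j$. For $r\le1$,
$$M=\sum_i\theta_iM_i,\qquad M_i=(I+r^2\Sigma_i)^{-1}(m_i+r\Sigma_iw),\qquad\nabla\log p_i=rM_i-w,$$
$$\nabla M=r\sum_{i<j}\theta_i\theta_j(M_i-M_j)(M_i-M_j)^\top+O(1). \tag{14}$$

Fix a small $\varepsilon>0$ and let $R\to\infty$. Constants in $O(\cdot)$ depend on neither. In the region $r\le\varepsilon$, $|w-Re|\le2\varepsilon R$, we have
$$M_i=rR(\Sigma_ie+O(\varepsilon))+O(1),$$
$$\log p_i=-\tfrac12|w|^2+\tfrac12r^2w^\top\Sigma_iw+O(r^4R^2+rR+1).$$
Put $r_1=R^{-2/3}$. In this region, $\theta_i\le e^{-cR^{2/3}}$ whenever $r\ge r_1$ and $i\ge3$.

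**Step 2: trajectories in the layer.** Let $u=\log(p_1/p_2)$ and $\Delta=M_1-M_2$, and set
$$U=\{w:|w-Re|\le\varepsilon R,\ |u(w,\varepsilon)|\le1\}.$$
Consider a segment of length $\varepsilon R$, parallel to $n$, whose center lies within distance $1$ of $Re$. At its endpoints,
$$u(w,\varepsilon)=\tfrac12\varepsilon^3R^2(\pm|n|+O(\varepsilon))+O(R).$$
So $u$ changes sign on the segment. Since $|\nabla u|\le CR$, we obtain $\operatorname{vol}U\ge c/R$.

Trajectories that reach $U$ at time $\varepsilon$ stay in the region of Step 1, because $|M|\le C(1+\varepsilon R)$ there.

Each $p_i$ solves the continuity equation with velocity $M_i$, and $\operatorname{div}M_i=O(1)$. Along a trajectory, therefore,
$$\frac d{dr}\log p_i=(M-M_i)\cdot(rM_i-w)+O(1).$$
For $r\ge r_1$ this gives
$$u'=\Delta\cdot w-r\Delta\cdot(\theta_2M_1+\theta_1M_2)+O(1).$$
Comparing quadratic parts shows that $r\Delta\cdot w=2u+O(R)$. Hence, for $r\in[\varepsilon/2,\varepsilon]$ and bounded $u$,
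$$u'=-r^3R^2\big[\theta_2\,n\cdot\Sigma_1e+\theta_1\,n\cdot\Sigma_2e+O(\varepsilon)+o(1)\big].$$

Choose a large $u_0>1$ depending only on $\pi$, and then take $\varepsilon$ small. By the hypothesis, $u'>0$ at $u=u_0$ and $u'<0$ at $u=-u_0$. A trajectory ending in $U$ therefore has $|u|\le u_0$ throughout $[\varepsilon/2,\varepsilon]$. With $q=r\theta_1\theta_2|\Delta|^2$, we conclude that
$$L:=\exp\int_{r_1}^\varepsilon q\,dr\ge e^{c\varepsilon^4R^2}.$$

**Step 3: the Jacobian.** On $[r_1,\varepsilon]$, the vector $\Delta/(rR)$ equals $n+O(\varepsilon)$, and its derivative along the trajectory is $O(1+r^{-2}R^{-1})$. So the unit vector $\widehat\Delta=\Delta/|\Delta|$ has total variation $O(\varepsilon)$.

On $[0,r_1]$, set $q=0$ and $\widehat\Delta=n_1:=\widehat\Delta(r_1)$. By (14), $\int_0^{r_1}\|\nabla M\|\,dr=o(1)$. Hence
$$\nabla M=q\,\widehat\Delta\widehat\Delta^\top+B,\qquad \int_0^\varepsilon\|B\|\,dr=O(\varepsilon).$$

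Let $J=\partial w/\partial z$. Choose rotations $\Omega(r)$ with $\Omega(0)=I$, $\Omega n_1=\widehat\Delta$ and $\|\Omega'\|\le|\widehat\Delta'|$. Then $\widetilde J=\Omega^\top J$ solves $\widetilde J'=(q\,n_1n_1^\top+\widetilde B)\widetilde J$, where $\int\|\widetilde B\|=O(\varepsilon)$. Variation of constants and Grönwall's inequality give
$$\big\|\widetilde J(\varepsilon)-I-(L-1)n_1n_1^\top\big\|\le C\varepsilon L.$$
Every coordinate of $n_1$ is bounded away from zero. Thus every column of $J(\varepsilon)$ has norm at least $cL$. Liouville's formula gives $\det J(\varepsilon)\asymp L$.

**Step 4: the variance.** Constants may now depend on $\varepsilon$. By (8) and Lemma 5.2, the remaining flow $w(\varepsilon)\mapsto T_\infty(z)$ has linear growth and singular values at least $c$. It maps $U$ into a ball of radius $CR$. By Markov's inequality, its determinant is at most $CR^{d+1}$ on at least half of $U$.

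Let $E$ be the set of seeds that lead to this part of $U$. Then $\int_ED\ge c/R$, and on $E$,
$$|z|\le2R,\qquad e^{cR^2}\le D\le e^{CR^2},\qquad |\partial_jT_\infty|\ge cR^{-d-1}D.$$

Split $E$ into $O(R^2)$ classes according to the dyadic size of $D^d/\varphi$. For some $N=2^m$ with $\log N\asymp R^2$, one class $E'$ satisfies $1\le\Xi<2$ and $\int_{E'}D\ge cR^{-3}$. On $E'$ we have $\varphi\ge1/N$, so $E'\subseteq B_N$. Theorem 4.6 now gives, for some $\delta>0$ and all large $R$,
$$\mathcal V_N\ge cR^{-C}N^{-2}e^{c(d-1)R^2}\ge N^{-2+2\delta}.$$
Letting $R\to\infty$ produces infinitely many such $N$. One of the finitely many monomials attains $\mathcal V_N$ for infinitely many of them. ∎

## References

- Chen, J., and Yu, Y. 2026. Diffusion quasi-Monte Carlo. arXiv:2608.11055.
- He, Z., and Wang, X. 2015. On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM J. Numer. Anal.* 53.
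- Klebanov, I., and Sullivan, T. J. 2023. Transporting higher-order quadrature rules: Quasi-Monte Carlo points and sparse grids for mixture distributions. arXiv:2308.10081.
- Li, G., Wei, Y., Chen, Y., and Chi, Y. 2023. Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251.
- Liu, S. 2024. Transport quasi-Monte Carlo. arXiv:2412.16416.
- Liu, Y. 2024. Randomized quasi-Monte Carlo and Owen's boundary growth condition: A spectral analysis. arXiv:2405.05181.
- Mikulincer, D., and Shenfeld, Y. 2022. On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382.
- Owen, A. B. 1997. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34.
- Owen, A. B. 1998. Scrambling Sobol' and Niederreiter–Xing points. *J. Complexity* 14.
- Owen, A. B. 2006. Halton sequences avoid the origin. *SIAM Review* 48.
- Pan, Z., and Owen, A. B. 2021. The nonzero gain coefficients of Sobol's sequences are always powers of two. arXiv:2106.10534.
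- Sarkar, K. 2026. Score shocks: The Burgers equation structure of diffusion generative models. arXiv:2604.07404.
- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. 2021. Score-based generative modeling through stochastic differential equations. *ICLR*.
- Vacher, A., Chehab, O., and Korba, A. 2025. Sampling from multi-modal distributions with polynomial query complexity in fixed dimension via reverse diffusion. arXiv:2501.00565.
- Zeng, Z., and Chen, J. 2026. Flow matching transport for quasi-Monte Carlo integration. arXiv:2601.01072.
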